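\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bP}{\mathbf{P}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Column Replacement with an Orthogonal Primary Matrix:\\ Pattern Lengths That Miss and That Asymptotically Meet the Welch Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, the limits of column replacement are studied for the $p\times p^2$ primary matrix of Mohades and Kahaei, whose columns form an orthonormal basis up to phase. A pattern with $N$ rows and $n$ columns yields a sensing matrix of size $Np\times n$. We let $p\to\infty$, $N/p\to\lambda$, and $n/(Np)\to\infty$, the last arbitrarily slowly. The Welch bound is then asymptotic to $\sqrt\lambda/N$, and both examples of Mohades and Kahaei meet it at $\lambda=1$. First, the least coherence is shown to be asymptotically $1/N$ for $\lambda\le1$ and $\sqrt2/N$ for $1<\lambda\le2$. Thus a slightly longer pattern costs a factor of almost $\sqrt2$, and the Welch bound is out of reach for $1<\lambda<2$. Then, by a probabilistic construction in which the inner products perform a stopped random walk, the Welch bound is shown to be asymptotically attainable for every real $\lambda\ge49/16$, for $\lambda=3$, and for $\lambda=1,2,\frac52,\frac{11}4,\frac{23}8,\dots$. For the remaining ratios, the least coherence is found within a factor $1.12$. If the phases are restricted to square, fourth, or sixth roots of unity, it is determined for every $\lambda$. Finally, the $p^3$ columns of the two original examples are shown to be asymptotically the most that their primary matrix, pattern length, and coherence allow.
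\end{abstract}

\section{Introduction}

In Compressive Sensing (CS), a sparse vector $\mathbf x\in\mathbb C^n$ is recovered from $m\ll n$ measurements $\mathbf y=\bC\mathbf x$. Recovery by $\ell_1$-minimization is guaranteed when $\bC$ has the Restricted Isometry Property (RIP) with a small constant \cite{CT}. For a deterministic matrix, this property is usually certified through the following quantity.

\begin{defi}
The coherence of a matrix $\bC$ with unit columns $\mathbf c_1,\dots,\mathbf c_n$ is $\mu_{\bC}=\max_{u\ne v}|\langle\mathbf c_u,\mathbf c_v\rangle|$.
\end{defi}

The RIP constant of order $k$ is at most $(k-1)\mu_{\bC}$. On the other hand, the Welch bound \cite{Welch} gives
\begin{equation}\label{eq:welch}
\mu_{\bC}^2\ge\frac{n-m}{m(n-1)} ,
\end{equation}
and the right side is $(1-o(1))/m$ when the redundancy $n/m$ tends to infinity.

Many deterministic constructions combine a combinatorial pattern with a smaller matrix. DeVore \cite{DeVore} used the graphs of polynomials over a finite field. In \cite{AM,AMM}, sign matrices and complex matrices are inserted into binary matrices. Hadamard matrices are inserted into block designs to obtain mutually unbiased bases in \cite{WB}, equiangular tight frames in \cite{FMT}, and approximate versions of both in \cite{BO,KMR}. Column replacement was used for CS by Colbourn, Horsley and McLean \cite{CHM}. Mohades and Kahaei \cite{MK} applied it to a $p\times p^2$ primary matrix and to patterns with $p$ and $p-1$ rows. They obtained matrices of sizes $p^2\times p^3$ (see also \cite{MMT}) and $p(p-1)\times p^3$, which asymptotically meet \eqref{eq:welch}. They also suggested that their method should give many further structures.

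The design-based constructions approach the Welch bound when two different supports share at most one coordinate. The same holds for the examples of \cite{MK} after a Fourier transform in each block. This forces the column weight to be at most about $\sqrt m$, as Kumar, Maitra and Roy point out for resolvable designs \cite[Lemma 2]{KMR}. With heavier columns the supports overlap more, and the Welch bound can be approached only if the overlapping entries partly cancel. The lower bounds of Nelson and Nguyen \cite{NN} for sparse incoherent matrices hold up to constant factors, so they do not decide whether such cancellation is possible.

In this paper, we keep the primary matrix of \cite{MK} and optimize over all patterns with $N\sim\lambda p$ rows and unbounded redundancy. Write the least coherence as $\gamma(\lambda)/N$. The Welch bound says that $\gamma(\lambda)\ge\sqrt\lambda$. We prove that
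\[
\gamma(\lambda)=
\begin{cases}
1, & 0<\lambda\le1,\\
\sqrt2, & 1<\lambda\le2,\\
\sqrt\lambda, & \lambda\in\{\frac52,\frac{11}4,\frac{23}8,\dots\}\cup\{3\}\cup[\frac{49}{16},\infty).
\end{cases}
\]
Hence the examples of \cite{MK} lie at an isolated optimal ratio, immediately before a jump. To the best of our knowledge, neither the jump nor the attainability of a non-integer ratio was known. The exact value of $\gamma$ remains open for the other ratios in $(2,49/16)$. For fixed phase alphabets of size $2$, $4$, or $6$, we determine the corresponding function completely. We also bound the number of columns for an arbitrary primary matrix.

The construction lengthens a pattern in stages. At each stage, selected inner products $Z$ are replaced by $Z\pm z$, where the unit step $z$ may be chosen separately for each pair of columns. The inner products therefore perform a random walk, which we stop on the circle of radius $\sqrt\lambda$. This viewpoint is borrowed from Skorokhod embedding and Wald's identity \cite{Obloj}. The stages are realized by R\"odl's nibble \cite{FR,PS}. The result is an existence theorem, and the redundancy that it provides grows very slowly.

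The paper is organized as follows. Section~\ref{sec:main} presents the lower bounds and the construction. Section~\ref{sec:num} compares the resulting values, and Section~\ref{sec:con} lists what remains open. Two probabilistic estimates are proved in the appendices.

\section{Bounds and Construction of Sensing Matrices}\label{sec:main}

The construction relies on Pippenger's form of the Frankl--R\"odl theorem.

\begin{theorem}[\cite{FR,PS}]\label{thm:nibble}
For every integer $k\ge2$ and every $\varepsilon>0$ there are $\delta>0$ and $\Delta_0$ with the following property. Suppose that all degrees of a $k$-uniform hypergraph lie in $[(1-\delta)\Delta,(1+\delta)\Delta]$, where $\Delta\ge\Delta_0$, and that any two vertices lie in at most $\delta\Delta$ common edges. Then some family of pairwise disjoint edges covers all but at most a fraction $\varepsilon$ of the vertices.
\end{theorem}

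\begin{defi}[\cite{CHM,MK}]
Let the primary matrix $\bA$ have $r$ rows and unit columns. Let the pattern $\bP$ be an $N\times n$ array of column indices of $\bA$. The column replacement of $\bA$ in $\bP$ is the matrix $\bC$ obtained by substituting the indexed column for each entry of $\bP$ and dividing by $\sqrt N$. It has $m=Nr$ rows and $n$ unit columns.
\end{defi}

Let $U_M$ be the group of $M$th roots of unity. Let $\bA_{r,M}$ be the matrix with columns $\zeta\mathbf f_s$, where $\zeta\in U_M$ and $\mathbf f_1,\dots,\mathbf f_r$ is an orthonormal basis of $\mathbb C^r$. We call such a primary matrix \emph{orthogonal}. The primary matrix in Examples 1 and 2 of \cite{MK} has the columns $p^{-1/2}(e^{2\pi\mathrm i(a+bx)/p})_{x\in\F_p}$, with $a,b\in\F_p$. It is therefore $\bA_{p,p}$ for the Fourier basis.

A pattern for $\bA_{r,M}$ will be called an \emph{$(N,r,n)$-pattern over $U_M$}. Its entry in row $i$ and column $u$ consists of a symbol $s_i(u)$, taken from a set of size $r$, and a phase $\varphi_i(u)\in U_M$. Put
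\[
X(u,v)=|\{i:s_i(u)=s_i(v)\}|,\qquad
Z(u,v)=\sum_{i:\,s_i(u)=s_i(v)}\varphi_i(u)\overline{\varphi_i(v)} .
\]
The numbers $Z(u,v)$ with $u\ne v$ are the \emph{products} of $\bP$. The \emph{height} $h(\bP)$ is the maximum of their moduli, and the \emph{energy} $e(\bP)$ is the mean of their squared moduli. Since $\langle\mathbf c_u,\mathbf c_v\rangle=Z(u,v)/N$, we have
\[
\mu_{\bC}=h(\bP)/N .
\]

\begin{defi}
A sequence of $(N,r,n)$-patterns has \emph{ratio} $\lambda>0$ if $r\to\infty$, $N/r\to\lambda$, and $n/(Nr)\to\infty$. We denote by $\gamma(\lambda)$ the infimum of $\liminf h(\bP)$ over the sequences of ratio $\lambda$ for the primary matrices $\bA_{p,p}$ with $p$ prime. For fixed $M$, we denote by $\gamma_M(\lambda)$ the same infimum for the primary matrices $\bA_{r,M}$.
\end{defi}

By \eqref{eq:welch}, both quantities are at least $\sqrt\lambda$. Our main result is the following.

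\begin{theorem}\label{thm:main}
Let $\Lambda=\{3-2^{1-j}:j=0,1,2,\dots\}\cup\{3\}\cup[49/16,\infty)$.
\begin{enumerate}
\item[(a)] $\gamma(\lambda)=1$ for $0<\lambda\le1$, and $\gamma(\lambda)=\sqrt2$ for $1<\lambda\le2$.
\item[(b)] $\gamma(\lambda)=\sqrt\lambda$ for all $\lambda\in\Lambda$. For every other $\lambda>2$, we have $\sqrt\lambda\le\gamma(\lambda)\le\sqrt{5\lambda/4}$.
\item[(c)] For every $\lambda>0$, the numbers $\gamma_2(\lambda)^2$, $\gamma_4(\lambda)^2$, and $\gamma_6(\lambda)^2$ are the least integers that are at least $\lambda$ and have the form $a^2$, $a^2+b^2$, and $a^2+ab+b^2$, respectively, with $a,b\in\mathbb Z$.
\end{enumerate}
The upper bounds are realized by sequences that contain a pattern for every large prime $p$ in (a) and (b), and for every large $r$ in (c).
\end{theorem}

The proof is completed in Section~\ref{sec:resize}.

\subsection{Lower Bounds}

The obstruction behind the jump is simple. On average, $|Z|^2$ is essentially at least $X$. However, if the height is below $\sqrt2$, every pair with $X\ge2$ has $|Z|^2<X$, and no other pair can compensate.

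\begin{theorem}\label{thm:jump}
Every $(N,r,n)$-pattern of height $h$ with $n>r$ satisfies
\begin{equation}\label{eq:one}
h^2\ge1-\frac{r(N-1)}{n-r}.
\end{equation}
If moreover $n(N-r)>r(N-1)$, then
\begin{equation}\label{eq:two}
\max\{1,h^2\}\ge2-\frac{rN(N-1)}{n(N-r)-r(N-1)} .
\end{equation}
\end{theorem}

\begin{proof}
Let $\mathbf V$ be the $Nr\times n$ matrix whose column $u$ has the entry $\varphi_i(u)$ in row $(i,s_i(u))$ for each $i$, and zeros elsewhere. Let $d_k$ be the number of nonzero entries in row $k$. Then
\[
\sum_{u,v}|Z(u,v)|^2=\|\mathbf V^*\mathbf V\|_F^2=\|\mathbf V\mathbf V^*\|_F^2\ge\sum_kd_k^2=\sum_{u,v}X(u,v),
\qquad \sum_kd_k^2\ge\frac{(nN)^2}{Nr}.
\]
Let $\bar X$ be the mean of $X(u,v)$ over $u\ne v$. Removing the terms with $u=v$, we obtain
\begin{equation}\label{eq:mean}
e(\bP)\ge\bar X-\frac{N(N-1)}{n-1},\qquad (n-1)\bar X\ge\frac{N(n-r)}r .
\end{equation}
Since $Z=0$ when $X=0$, we have $e(\bP)\le h^2\bar X$. Together with \eqref{eq:mean}, this gives \eqref{eq:one}.

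For \eqref{eq:two}, put $b=\max\{1,h^2\}$. We may assume that $b\le2$. Every pair of distinct columns satisfies
\[
|Z|^2\le(2-b)+(b-1)X .
\]
Indeed, the left side is $0$ if $X=0$, is $1$ if $X=1$, and is at most $b$ if $X\ge2$. Averaging and using \eqref{eq:mean}, we get
\[
(2-b)(n-1)(\bar X-1)\le N(N-1),\qquad (n-1)(\bar X-1)\ge\frac{n(N-r)}r-(N-1)>0 ,
\]
and \eqref{eq:two} follows.
\end{proof}

The proof applies, with $r=m/N$, to any $m\times n$ matrix whose columns have exactly $N$ nonzero entries, all of modulus one. For the Steiner equiangular tight frames of affine planes \cite{FMT}, which have $(N,r,n)=(q+1,q,q^2(q+2))$ and height $1$, the right side of \eqref{eq:two} is exactly $1$.

The jump occurs within a few rows. Example 2 of \cite{MK} deletes one row from a pattern with $p$ rows and $p^3$ columns. Suppose instead that the pattern has $p+s$ rows, for a fixed $s\ge2$. By \eqref{eq:two}, every such pattern with $p^3$ columns has coherence at least $(\sqrt{2-1/s}-o(1))/p$.

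The next bound concerns the number of columns and holds for any primary matrix. We restrict attention to the columns that agree in one block, as is done for single coordinates in \cite{NN}, and then apply Welch's argument. A related inequality for exact mutually unbiased bases appears in \cite{WYM}.

\begin{theorem}\label{thm:columns}
Suppose that $\bA$ has $r$ rows and that its columns are unimodular multiples of at most $a$ unit vectors. Then its column replacement $\bC$ in any $N\times n$ pattern satisfies
\[
\mu_{\bC}^2\ge\frac1{Nr}+\frac{r-1}{rN^2}-\frac an .
\]
In particular, if $r\to\infty$, $N=O(r)$, and $\mu_{\bC}\le(1+o(1))/\sqrt{Nr}$, then $n\le(1+o(1))aN^2$.
\end{theorem}

\begin{proof}
Choose $k\ge n/a$ columns of $\bC$ whose first blocks are proportional, and let $\mathbf S=\sum\mathbf c_u\mathbf c_u^*$, summed over these columns. Each of the $N$ diagonal $r\times r$ blocks of $\mathbf S$ is positive semidefinite with trace $k/N$, and the first has rank one. Hence
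\[
k+k^2\mu_{\bC}^2\ge\|\mathbf S\|_F^2\ge\frac{k^2}{N^2}+(N-1)\frac{k^2}{N^2r}.
\]
Dividing by $k^2$ gives the bound. The last assertion follows because $o(1)/(Nr)=o(N^{-2})$ when $N=O(r)$.
\end{proof}

For $\bA_{p,p}$ we have $a=p$. Hence both examples of \cite{MK}, for which $N\sim p$ and $n=p^3$, have asymptotically the largest possible number of columns.

\subsection{Generating Long Patterns of Small Height}

The following theorem performs one step of the walk. It raises $N/r$ by about $f$, where $f$ is the fraction of pairs that are allowed to move, and it preserves $n/r^2$. When $q$ is a power of two, we write $\chi(x)=(-1)^{\Tr x}$ for $x\in\F_q$.

\begin{theorem}\label{thm:step}
Let $M$ be even, and let $\bP$ be an $(N,r,n)$-pattern over $U_M$ with $r\ge2$ and $n\ge2r$. Let $E$ be a nonempty symmetric set of ordered pairs of distinct columns. For $(u,v)\in E$, let $z(u,v)\in U_M$ satisfy $z(v,u)=\overline{z(u,v)}$. Put
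\[
f=\frac{|E|}{n(n-1)},\qquad J=\lfloor f(r-1)\rfloor .
\]
Then, for every sufficiently large power of two $q$, there is an $((N+J)q,\,rq,\,nq^2)$-pattern $\bP'$ over $U_M$ such that
\begin{enumerate}
\item[(i)] every product of $\bP'$ is $0$, or $\zeta Z(u,v)$ with $u\ne v$, or $\zeta\,(Z(u,v)\pm z(u,v))$ with $(u,v)\in E$, where $\zeta\in U_M$;
\item[(ii)] $e(\bP')\le e(\bP)+f$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $n$ distinct slopes in $\F_q$, and let $\mathcal L$ be the set of the $nq$ lines $y=ax+b$ with these slopes. Each point $P\in\F_q^2$ lies on exactly $n$ lines of $\mathcal L$. At each point we place a copy of $\bP$. That is, we choose a bijection $B\mapsto u_P(B)$ from the lines through $P$ to the columns of $\bP$, together with phases $\theta_P(B)\in U_M$.

Suppose that distinct lines $B,B'$ meet at $P$, and put $u=u_P(B)$ and $v=u_P(B')$. We call the pair $(B,B')$ \emph{active} if $(u,v)\in E$. We define
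\[
W(B,B')=\theta_P(B)\overline{\theta_P(B')}\,Z(u,v),\qquad
w(B,B')=\theta_P(B)\overline{\theta_P(B')}\,z(u,v),
\]
the second only for active pairs. Parallel lines are never active. The following statement is proved in Appendix A.

\medskip\noindent\textbf{Packing claim.} \emph{For large $q$, the bijections and phases can be chosen so that there are $Jq$ partitions of $\mathcal L$, each with at most $rq$ parts, and a function $\beta_K:K\to U_M$ on each part $K$, with two properties. Two distinct lines share a part in at most one partition. If distinct lines $B,B'$ share a part $K$, then $(B,B')$ is active and $w(B,B')=\beta_K(B)\overline{\beta_K(B')}$.}
\medskip

Index these partitions by the pairs $(j,x)$ with $1\le j\le J$ and $x\in\F_q$. The columns of $\bP'$ are the pairs $(B,\ell)\in\mathcal L\times\F_q$, and each carries a sign $\sigma(B,\ell)=\pm1$ to be chosen below. There are two kinds of rows.
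\begin{itemize}
\item There are $Nq$ old rows $(i,x)$, where $i$ is a row of $\bP$ and $x\in\F_q$. Let $P=(x,y)$ be the point of $B$ with first coordinate $x$, and let $u=u_P(B)$. The column $(B,\ell)$ has symbol $(s_i(u),y)$ and phase $\chi(\ell x)\theta_P(B)\varphi_i(u)$.
\item There are $Jq$ new rows $(j,x)$. Let $K$ be the part containing $B$ in the partition $(j,x)$. The column $(B,\ell)$ has symbol $K$ and phase $\sigma(B,\ell)\chi(\ell x)\beta_K(B)$.
\end{itemize}
Each row uses at most $rq$ symbols. All phases lie in $U_M$, since $M$ is even.

Consider two distinct columns $(B,\ell)$ and $(B',\ell')$. If $B=B'$, their product is $(N\pm J)\sum_x\chi((\ell+\ell')x)=0$. If $B$ and $B'$ are distinct and parallel, the columns never have the same symbol, and the product is again $0$. Otherwise, let $x$ be the first coordinate of $B\cap B'$. The product is
\begin{equation}\label{eq:newproduct}
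\chi((\ell+\ell')x)\,W(B,B')+\sigma(B,\ell)\sigma(B',\ell')\,\chi((\ell+\ell')x')\,w(B,B'),
\end{equation}
where the second term is present only if the lines share a part in some partition $(j,x')$. This proves (i).

Now choose the signs independently and uniformly. The expected squared modulus of \eqref{eq:newproduct} is $|W(B,B')|^2+1$ if the second term is present, and $|W(B,B')|^2$ otherwise. The ordered pairs of lines meeting at a given point correspond to the ordered pairs of distinct columns of $\bP$. There are $q^2$ points and $q^2$ pairs $(\ell,\ell')$. Thus the expected sum of the squared moduli of all products is at most $q^4n(n-1)(e(\bP)+f)$. Since $nq^2(nq^2-1)\ge q^4n(n-1)$, some choice of signs satisfies (ii).
\end{proof}

To iterate this step, we need a region in which the walk can always continue until it reaches the boundary circle.

\begin{defi}
Let $U$ be either the unit circle or $U_M$ with $M$ even. A \emph{walk set} of radius $c>0$ over $U$ is a set $G\subseteq\{g\in\mathbb C:|g|\le c\}$ such that
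\begin{enumerate}
\item[(1)] $0\in G$, and $G$ is invariant under conjugation and under multiplication by $U$;
\item[(2)] for each $g\in G$ with $|g|<c$, there is $z\in U$ with $g+z\in G$ and $g-z\in G$.
\end{enumerate}
\end{defi}

Taking $g=0$ in (2) shows that $U\subseteq G$, and hence that $c\ge1$.

\begin{theorem}\label{thm:walk}
Suppose that there is a walk set of radius $c$ over $U$. Then, for all $\varepsilon,R>0$, there is an $(N,r,n)$-pattern $\bP$ over some $U_M\subseteq U$, with $M$ even, such that
\[
N/r\ge c^2-\varepsilon,\qquad n\ge RNr,\qquad h(\bP)\le c+\varepsilon .
\]
\end{theorem}

\begin{proof}
Let $G$ be the walk set. Fix $\eta\in(0,1)$, and put $T=\lceil2c^2/\eta\rceil$. If $U$ is finite, let $U_M=U$ and $\delta=0$. Otherwise, choose an even $M$ so large that $\delta=\pi/M$ satisfies $T\delta\le\eta$. In both cases, every element of $U$ is within distance $\delta$ of $U_M$. Let $q_0\ge\max\{R(c^2+1),4/\eta,2T/\eta\}$ be a power of two.

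We start from the binary analogue of Example 1 of \cite{MK}. Its columns are the triples $(a,b,\ell)\in\F_{q_0}^3$, with symbol $ax+b$ and phase $\chi(\ell x)$ in row $x\in\F_{q_0}$. This is a $(q_0,q_0,q_0^3)$-pattern whose products are $0$ and $\pm1$. After $t$ steps, the current pattern will satisfy
\begin{equation}\label{eq:inv}
n=q_0r^2,\qquad r\ge q_0,\qquad e(\bP)\le\frac Nr+\frac{2t}{q_0},
\end{equation}
and each product $Z(u,v)$ will be within distance $t\delta$ of a point $g(u,v)\in G$. These statements hold for $t=0$.

Given such a pattern, choose the points so that $g(v,u)=\overline{g(u,v)}$. Let $E$ consist of the pairs with $|g(u,v)|<c$, and let $f$ be its density. We stop if $N/r\ge c^2$ or $f<\eta$.

Otherwise, for each pair in $E$, take the step provided by condition (2) and round it to an element $z(u,v)\in U_M$, with error at most $\delta$. We use conjugate values for $(u,v)$ and $(v,u)$. Apply Theorem~\ref{thm:step}. By (i) and the invariance of $G$, every new product is within $(t+1)\delta$ of a point of $G$. The ratio $N/r$ increases by $J/r$, and
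\[
1\ge J/r\ge f-2/q_0\ge\eta/2 .
\]
By (ii), the energy increases by at most $f$. So \eqref{eq:inv} is preserved.

The process therefore stops after at most $T$ steps. At that time, $h(\bP)\le c+\eta$ and $N/r\le c^2+1$, so $n/(Nr)=q_0r/N\ge R$. If $N/r\ge c^2$, the required bound on $N/r$ holds. If not, then $f<\eta$, and at least a fraction $1-\eta$ of the products have modulus at least $c-\eta$. By \eqref{eq:inv},
\[
N/r\ge e(\bP)-\eta\ge(1-\eta)(c-\eta)^2-\eta .
\]
Taking $\eta$ small enough completes the proof.
\end{proof}

\subsection{Case Study}

We now give the walk sets needed for Theorem~\ref{thm:main}. In the first two examples, $U$ is the unit circle and $c^2=\lambda$. A point $g$ is described by its \emph{deficit} $y=\lambda-|g|^2$, and $G$ consists of all points whose deficit lies in a specified set. For a unit step $z$, the points $g\pm z$ have deficits $y-1\mp d$, where $d=2\operatorname{Re}(g\bar z)$. A given real $d$ can be realized if and only if $|d|\le2|g|$, that is,
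\begin{equation}\label{eq:feasible}
y+d^2/4\le\lambda .
\end{equation}
The new deficits are then automatically at most $\lambda$.

\begin{example}\label{ex:continuum}
Let $\lambda\ge49/16$, and allow the deficits $\{0,1,3/2\}\cup[2,\lambda]$. We use the following steps.
\[
\begin{array}{c|c|c}
y & d & \text{new deficits}\\ \hline
1 & 0 & 0,\ 0\\
3/2 & 1/2 & 0,\ 1\\
2\le y\le5/2 & y-1 & 0,\ 2y-2\\
5/2\le y\le11/4 & y-2 & 1,\ 2y-3\\
11/4\le y\le3 & y-5/2 & 3/2,\ 2y-7/2\\
3\le y\le\lambda & 0 & y-1,\ y-1
\end{array}
\]
In the four rows with $d\ne0$, the largest values of $y+d^2/4$ are $25/16$, $49/16$, $185/64$, and $49/16$. Thus \eqref{eq:feasible} holds throughout. Every new deficit is $0$, $1$, $3/2$, or at least $2$. Hence we have a walk set of radius $\sqrt\lambda$.
\end{example}

\begin{example}\label{ex:discrete}
Let $\lambda=3-2^{1-j}$ with $j\ge0$, and put $y_i=2-2^{1-i}$. Allow the deficits $y_0=0,y_1,\dots,y_j$ and $\lambda=y_j+1$. From $\lambda$, the choice $d=0$ leads to $y_j$. From $y_i$ with $i\ge1$, the choice $d=y_i-1$ leads to $0$ and $y_{i-1}$. This choice is possible because $0\le d\le1\le|g|$.

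For $\lambda=3$, allow the deficits $\{0,2,3\}$. Take $d=0$ at $y=3$, and $d=1$ at $y=2$. In each case we obtain a walk set of radius $\sqrt\lambda$.
\end{example}

\begin{example}\label{ex:lattice}
Let $M\in\{2,4,6\}$, let $g_0$ be a nonzero element of the lattice $\mathbb Z[U_M]$, and let $c=|g_0|$. Let $H$ be the convex hull of the following points:
\[
\pm g_0\quad(M=2),\qquad \pm g_0,\ \pm\bar g_0\quad(M=4),\qquad \omega g_0,\ -\omega\bar g_0\ \text{ with }\omega\in U_3\quad(M=6).
\]
These points form an orbit of the group generated by the reflections in the lines through $0$ perpendicular to the elements of $U_M$. Neighboring vertices of $H$ are mirror images, so each side of $H$ is parallel to an element of $U_M$. Moreover, $0\in H$, and all vertices are lattice points of modulus $c$.

A lattice point in the relative interior of a side can take a unit step in both directions along that side. A lattice point in the interior of $H$ can take any step in $U_M$, because $H$ is then a union of unit squares or unit triangles of the lattice. Hence the lattice points of $H$, together with their images under $U_M$ and conjugation, form a walk set of radius $c$ over $U_M$.
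\end{example}

The last example is not needed for Theorem~\ref{thm:main}. It is explicit, and it shows that Theorem~\ref{thm:columns} is asymptotically sharp for $\bA_{r,4}$ at the ratios $1,2,4,8,\dots$. Its phases are $\mathbb Z_4$-valued quadratic forms, as in \cite{CCKS}.

\begin{example}\label{ex:explicit}
Let $r\le N$ be powers of two. The field $\F_N$ has a basis over $\F_2$ that is orthonormal for the form $\Tr(xy)$ \cite{Lempel}. Let $V$ be the span of $\log_2(N/r)$ of the basis vectors. Put $\psi(x)=\mathrm i^{\mathrm{wt}(x)}$, where $\mathrm{wt}$ is the Hamming weight in this basis. Then $\psi(x+y)=\psi(x)\psi(y)\chi(xy)$.

Take the columns $(a,b,\ell)\in\F_N\times(\F_N/V)\times\F_N$. In row $x\in\F_N$, the symbol is $ax+b\in\F_N/V$ and the phase is $\psi(ax)\chi(\ell x)$. Distinct columns with the same $a$ have product $0$. If $d=a+a'\ne0$, the symbols of the two columns agree on a coset $S$ of $d^{-1}V$. The quotient $\phi$ of their phases satisfies $\phi(x+y)=\phi(x)\phi(y)\chi(d^2xy)$. Since the trace form is nondegenerate on $V$,
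\[
|Z|^2=\sum_{y\in d^{-1}V}\phi(y)\sum_{x\in S}\chi(d^2xy)=|V|=N/r .
\]
We obtain a sensing matrix of size $Nr\times rN^2$ and coherence exactly $1/\sqrt{Nr}$.
\end{example}

\subsection{Matrix Resizing}\label{sec:resize}

Theorem~\ref{thm:walk} gives no control over $r$. To reach every large $r$ and every smaller ratio, we insert the pattern into a Reed--Solomon pattern with some rows deleted, in the manner of Examples 2 and 3 of \cite{MK}.

\begin{theorem}\label{thm:resize}
Let $\bP_0$ be an $(N_0,r_0,n_0)$-pattern over $U_M$ with $M$ even. Let $0<\lambda\le N_0/r_0$ and $0<\varepsilon<1/2$. For every sufficiently large $r$, there is an $(N,r,n)$-pattern $\bP$ over $U_M$ with
\[
(1-\varepsilon)^2\lambda\le\frac Nr\le\lambda,\qquad
\frac n{Nr}\ge\frac\varepsilon4\cdot\frac{n_0}{N_0r_0},\qquad h(\bP)\le h(\bP_0).
\]
If $r=p$ is a sufficiently large prime, the phases may instead be taken in $U_p$, with $h(\bP)\le h(\bP_0)+\varepsilon$.
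\end{theorem}

\begin{proof}
By the prime number theorem, there is a prime $q\ge n_0$ with $(1-\varepsilon)r/r_0\le q\le r/r_0$. Put $q'=\lambda qr_0/N_0\le q$. Let $Q$ be the power of two with $\varepsilon q'/2<Q\le\varepsilon q'$, and let $N'=Q\lfloor q'/Q\rfloor$. Then $(1-\varepsilon)q'\le N'\le q'$.

Choose a set $S\subseteq\F_q$ of size $N'$. By repeating the rows of a Walsh--Hadamard matrix $N'/Q$ times, we obtain pairwise orthogonal functions $H_1,\dots,H_Q:S\to\{\pm1\}$. Assign distinct slopes $a_u\in\F_q$ to the columns $u$ of $\bP_0$.

The columns of $\bP$ are the triples $(u,b,\ell)$ with $b\in\F_q$ and $1\le\ell\le Q$. Its rows are the pairs $(i,x)$, where $i$ is a row of $\bP_0$ and $x\in S$. The corresponding entry has symbol $(s_i(u),a_ux+b)$ and phase $H_\ell(x)\varphi_i(u)$. At most $r_0q\le r$ symbols are used. Two distinct columns with the same $u$ have product $0$. Two columns with $u\ne v$ have product $0$ or $\pm Z(u,v)$, because their lines meet above at most one point of $S$. Hence $h(\bP)\le h(\bP_0)$. The other two inequalities follow from $N=N_0N'$ and $n=n_0qQ$.

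Finally, we have $N\le\lambda r$ and $n\le n_0r^2$. For such patterns, Appendix B shows that the phases can be rounded to $U_p$ while changing the height by $o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that a walk set of radius $c$ exists, and let $\lambda\le c^2$. For $0<\varepsilon<1/2$, apply Theorem~\ref{thm:walk} with $R=4/\varepsilon^2$. Then apply Theorem~\ref{thm:resize} to the resulting pattern, with $\min\{\lambda,N_0/r_0\}$ in place of $\lambda$. For every large $r$, this gives a pattern with
\[
(1-\varepsilon)^2(\lambda-\varepsilon)\le N/r\le\lambda,\qquad n/(Nr)\ge1/\varepsilon,\qquad h(\bP)\le c+2\varepsilon .
\]
If $U=U_M$, the phases lie in $U_M$. If $U$ is the circle and $r=p$ is prime, they can be taken in $U_p$. Letting $\varepsilon\to0$ sufficiently slowly as $r\to\infty$, we get $\gamma_M(\lambda)\le c$ or $\gamma(\lambda)\le c$, respectively.

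By Examples~\ref{ex:continuum} and~\ref{ex:discrete}, $\gamma(\lambda)^2$ is at most the least element of $\Lambda$ that is at least $\lambda$. For $\lambda>2$, this element is at most $5\lambda/4$. This proves the upper bounds in (a) and (b), and Example~\ref{ex:lattice} proves those in (c).

Along a sequence of ratio $\lambda$, the right side of \eqref{eq:one} tends to $1$. If $\lambda>1$, the right side of \eqref{eq:two} tends to $2$. This proves the lower bounds in (a). The lower bound in (b) is \eqref{eq:welch}. In (c), every product lies in $\mathbb Z[U_M]$. So $h(\bP)^2$ is an integer of the stated form, and it is at least $\lambda-o(1)$ by \eqref{eq:welch}.
\end{proof}

\section{Numerical Comparison}\label{sec:num}

Table~\ref{tab} lists limiting values of $(N\mu_{\bC})^2$. They are read from Theorem~\ref{thm:main}; no simulation is involved. The last row is a lower limit on what can be certified by counting agreements, that is, by the triangle inequality $|Z|\le X$. Such counting underlies the resizing bound of \cite[Theorem 4]{MK}. By \eqref{eq:mean}, the largest value of $X$ is eventually at least $\lceil\lambda\rceil$.

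\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|ccccccc}
Welch bound $\lambda$ & $1$ & $5/4$ & $2$ & $9/4$ & $5/2$ & $7/2$ & $6$\\ \hline
$\gamma(\lambda)^2$ & $1$ & $2$ & $2$ & in $[9/4,5/2]$ & $5/2$ & $7/2$ & $6$\\
$\gamma_2(\lambda)^2$ & $1$ & $4$ & $4$ & $4$ & $4$ & $4$ & $9$\\
$\gamma_4(\lambda)^2$ & $1$ & $2$ & $2$ & $4$ & $4$ & $4$ & $8$\\
$\gamma_6(\lambda)^2$ & $1$ & $3$ & $3$ & $3$ & $3$ & $4$ & $7$\\
Counting agreements, $\lceil\lambda\rceil^2$ & $1$ & $4$ & $4$ & $9$ & $9$ & $16$ & $36$
\end{tabular}
\caption{Limiting values of $(N\mu_{\bC})^2$ for orthogonal primary matrices. The first column corresponds to Examples 1 and 2 of \cite{MK}.}\label{tab}
\end{table}

\section{Conclusion}\label{sec:con}

Column replacement was optimized over all patterns whose length is proportional to the dimension of an orthogonal primary matrix, with the redundancy tending to infinity. The two examples of \cite{MK} were shown to have asymptotically the most columns that their parameters allow. Their ratio $\lambda=1$ was shown to be followed by the interval $1<\lambda<2$, on which the Welch bound cannot be approached. A stopped random walk was then used to recover the Welch bound at a discrete series of ratios and at all ratios from $49/16$ onward.

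Two questions remain. First, we do not know $\gamma(\lambda)$ for $\lambda\in(2,49/16)\setminus\Lambda$, and in particular whether there is a second jump at $\lambda=2$. Secondly, Theorem~\ref{thm:columns} permits redundancy up to about $N$ at the Welch bound, and Example~\ref{ex:explicit} reaches this when $\lambda$ is a power of two. For general $\lambda\in\Lambda$, we have proved only that the redundancy can tend to infinity.

\section*{APPENDIX A}

We prove the packing claim in Theorem~\ref{thm:step}. All asymptotic notation refers to $q\to\infty$ with $\bP$, $E$, and $M$ fixed. Put
\[
D=\lfloor n/r\rfloor+1,\qquad \kappa=\binom D2 .
\]
Since $r\ge2$ and $n\ge2r$, we have
\begin{equation}\label{eq:D}
3\le D\le n,\qquad \frac nD<r,\qquad \frac{n-1}{D-1}\ge\frac{r(n-1)}n\ge r-\frac12 .\tag{A-1}
\end{equation}
Choose all bijections $u_P$ and all phases $\theta_P(B)$ independently and uniformly. A non-parallel pair of lines is then active with probability $f$. Given that it is active, its label $w$ is uniform on $U_M$.

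Call a set $K$ of $D$ lines \emph{generic} if no two are parallel and no three are concurrent. Call it \emph{consistent} if it is generic, all its pairs are active, and there is $\beta_K:K\to U_M$ with $w(B,B')=\beta_K(B)\overline{\beta_K(B')}$ for all distinct $B,B'\in K$.

\medskip\noindent\emph{1. Expected counts.}
The $\kappa$ pairs of a generic set meet at distinct points, so they are independent. Exactly $M^{D-1}$ of the $M^\kappa$ labelings have the required form. Exactly $M^{D-2}$ of these give a prescribed label to a prescribed pair. Hence a generic set is consistent with probability
\[
\rho=f^\kappa M^{D-1-\kappa}>0 .
\]
If we condition on any choice at the intersection point of one of its pairs that makes this pair active, the probability becomes $\rho/f$.

A line lies in $(1-O(1/q))\binom{n-1}{D-1}q^{D-1}$ generic sets. A non-parallel pair lies in $(1-O(1/q))\binom{n-2}{D-2}q^{D-2}$ generic sets.

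\medskip\noindent\emph{2. Concentration.}
We use McDiarmid's inequality \cite{McD}. It states that if a function of independent variables changes by at most $b_P$ when the variable indexed by $P$ is changed, then it deviates from its mean by at least $t$ with probability at most $2\exp(-2t^2/\sum_Pb_P^2)$.

Fix $k\in\{1,2\}$ lines. If $k=2$, assume that they are non-parallel, and condition on a choice at their intersection point that makes them active. Consider the number of consistent sets containing the fixed lines. The choice at a point $P$ affects only the sets in which two lines meet at $P$. There are $O(q)$ unconditioned points on the fixed lines, and each has $b_P=O(q^{D-k-1})$. Every other unconditioned point has $b_P=O(q^{D-k-2})$, where $b_P=0$ if $D-k<2$. Therefore $\sum_Pb_P^2=O(q^{2(D-k)-1})$, and a deviation of $q^{D-k-1/4}$ has probability $\exp(-\Omega(q^{1/2}))$.

There are $O(q^2)$ lines and pairs. So we can fix the choices in such a way that, uniformly, every line lies in $(1+o(1))\Delta$ consistent sets, where
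\[
\Delta=\rho\binom{n-1}{D-1}q^{D-1},
\]
and every active pair lies in $(1+o(1))\frac\rho f\binom{n-2}{D-2}q^{D-2}$ consistent sets.

\medskip\noindent\emph{3. The hypergraph.}
Put $J'=\lfloor fq(n-1)/(D-1)\rfloor$. The vertices are the unordered active pairs of lines, together with the elements $(B,t)$ of $\mathcal L\times\{1,\dots,J'\}$. For each consistent set $K$ and each $t\le J'$, we form an edge from the $\kappa$ pairs in $K$ and the $D$ vertices $(B,t)$ with $B\in K$. This hypergraph is $(\kappa+D)$-uniform and has $O(q^2)$ vertices.

Each vertex $(B,t)$ has degree $(1+o(1))\Delta$. Each active pair has degree
\[
(1+o(1))\,J'\,\frac\rho f\binom{n-2}{D-2}q^{D-2}=(1+o(1))\Delta .
\]
Two distinct vertices in a common edge specify either at least three lines, or the index $t$ and at least two lines. In both cases they lie in $O(q^{D-2})=o(\Delta)$ common edges. By Theorem~\ref{thm:nibble}, some family of disjoint edges leaves only $o(q^2)$ vertices uncovered.

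\medskip\noindent\emph{4. The partitions.}
For each $t$, the sets $K$ selected with index $t$ are disjoint. Adding the remaining lines as singletons, with $\beta=1$, gives a partition of $\mathcal L$. Each active pair is covered at most once, so two lines share a part in at most one partition.

The $J'$ partitions contain $o(q^2)$ singletons in total. By \eqref{eq:D}, we have $J'-Jq\ge fq/2-1$. Hence each of the $Jq$ partitions with the fewest singletons has only $o(q)$ of them. By \eqref{eq:D} again, each of these partitions has at most $nq/D+o(q)\le rq$ parts when $q$ is large. This proves the claim.

\section*{APPENDIX B}

We prove the rounding statement in Theorem~\ref{thm:resize}. Consider an $(N,p,n)$-pattern with $N=O(p)$, $n=O(p^2)$, and arbitrary phases of modulus one. Independently for each entry, replace the phase $\varphi$ by one of the two neighboring elements $\varphi e^{\mathrm i\tau}$ of $U_p$, with probabilities chosen so that $\mathbb E\tau=0$. Then
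\[
|\tau|\le2\pi/p,\qquad |\mathbb Ee^{\mathrm i\tau}-1|\le\tfrac12\mathbb E\tau^2\le2\pi^2/p^2 .
\]
For two distinct columns, let $Z$ and $Z'$ be the products before and after rounding. By independence,
\[
|\mathbb EZ'-Z|\le4\pi^2N/p^2=O(1/p).
\]
Changing one of the $2N$ relevant choices changes $Z'$ by at most $2\pi/p$. McDiarmid's inequality, applied to the real and imaginary parts, gives
\[
\Pr\bigl(|Z'-\mathbb EZ'|>p^{-1/4}\bigr)\le\exp(-\Omega(p^{1/2})).
\]
There are $O(p^4)$ pairs of columns. Hence, for large $p$, some rounding changes every product by $O(p^{-1/4})$.

\end{document}
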